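# PATH REGULARIZATION FOR ONLINE, STOCHASTIC AND SADDLE POINT PROBLEMS OF QUASICONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a squared norm to a convex function makes its minimizer stable, and this yields the optimal dimension-free rates of online and stochastic convex optimization. The device fails for a quasiconvex function, because the sum need not be quasiconvex. We construct a substitute, in which the function is averaged along a path and the energy of the path is penalized. For every continuous quasiconvex function on a compact convex set, we prove that the resulting action has a unique minimizer and grows quadratically around it, with an absolute constant. One point of the minimizing path is as accurate and as stable as the Tikhonov point of a convex function, up to absolute factors.

Suppose that the feasible set has radius $R$, that the losses satisfy the Hölder condition of order $p\in(0,1]$ with modulus $L$, and that their partial sums are quasiconvex. The last condition holds for a Lagrangian that is quasiconvex for every multiplier. Then a randomized method with full information has expected regret at most $L(33R)^pT^{1-p/2}$ in every dimension. If the sample average is quasiconvex, then $T$ samples give an expected error $O(LR^pT^{-p/2})$. Among dimension-free bounds, both orders are optimal even for linear losses. Under the corresponding hypotheses we obtain dimension-free bounds for a primal-dual method, for the saddle value of a sampled problem, and for sampled programs with a fixed number of constraints. The rates count rounds and samples, not quasi-subgradient evaluations.

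*2020 Mathematics Subject Classification.* Primary 90C26, 90C47; Secondary 65K05, 68W27, 90C15.

*Key words and phrases.* Quasiconvex optimization; Saddle point problem; Regularization; Stability; Regret; Primal-dual method.

## 1. Introduction

The saddle point problem
$$\min_{x\in X}\max_{y\in Y}\ \mathcal F(x,y) \tag{1.1}$$
has a solution whenever $X,Y$ are compact and convex and $\mathcal F$ is continuous and quasiconvex-quasiconcave [17]. In the convex-concave case, the analysis of primal-dual methods rests on a bound for the *regret*
$$\sum_{t=1}^T f_t(x_t)-\min_{x\in X}\sum_{t=1}^T f_t(x), \tag{1.2}$$
where $x_t$ is chosen before the loss $f_t$ is known; see [5, 12]. For convex Lipschitz losses, the regret can be kept of order $\sqrt T$ in every dimension [20]. This bound, and the optimal sample complexity of stochastic convex optimization, can both be derived from one property of Tikhonov regularization [15, 16, 19]. If $F$ is convex and $X$ lies in the ball of radius $R$ about the origin, then the minimizer of $F+\lambda\|\cdot\|^2$ is optimal for $F$ within $\lambda R^2$. Moreover, it moves by $O(L/\lambda)$ when $F$ is changed by an $L$-Lipschitz function.

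Kiwiel [10] showed that one quasiconvex function can be minimized at the convex rate by a subgradient method. Hu, Yang and Yu [8] carried such methods over to (1.1) under the Hölder condition. Their motivation was the program
$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le 0,\ \ x\in X, \tag{1.3}$$
in the case where the Lagrangian $\mathcal L(\cdot,\mu)=f+\mu^\top g$ is quasiconvex for every $\mu\ge0$. They bound the saddle value by the lower and upper limits of $\mathcal F(x_k,y_k)$. Their basic inequality applies only at steps where the iterate is worse than the reference point, and it does not sum to a bound on (1.2). Their stochastic method requires random vectors whose mean is a unit quasi-subgradient of the objective, which sampled data do not in general supply. The incremental method of [9] treats sums of quasiconvex functions that have a common minimizer.

The closest result for sampled data is due to Hazan, Levy and Shalev-Shwartz [7]. They assume that minibatch averages are strictly locally quasiconvex, a condition that covers Lipschitz strictly quasiconvex averages. They reach accuracy $\epsilon$ with $\tilde O(\epsilon^{-4})$ samples, whereas $O(\epsilon^{-2})$ suffice in the convex case. Minimizing one sample average does not give a dimension-free bound, even for convex losses [4, 16]. In the online setting, the bounds for general nonconvex losses grow polynomially with the dimension [11, 18]. For online optimization under weakened gradient inequalities, see [6, 13].

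The underlying difficulty is that ordinary regularization does not stabilize quasiconvex problems. On $X=[0,1]$, the functions $-(\lambda\pm\epsilon)x^2$ with $0<\epsilon<\lambda$ are quasiconvex and arbitrarily close to each other. After $\lambda x^2$ is added, their minimizers are $1$ and $0$.

In this paper we regularize over paths instead of points. For $\gamma:(0,1]\to X$ we consider the action
$$A_F(\gamma)=\int_0^1F(\gamma(s))\,d(s^{3/4})+\lambda\int_0^1\Big\|\frac{d}{ds}\big(s\gamma(s)\big)\Big\|^2ds. \tag{1.4}$$
Our main result, Theorem 3.4, states that if $F$ is continuous and quasiconvex on a compact convex set $X$, then $A_F$ has a unique minimizer $\gamma_F$, and every path satisfies
$$A_F(\gamma)-A_F(\gamma_F)\ \ge\ \frac{\lambda}{121}\,\sup_{0<s\le1}s\,\|\gamma(s)-\gamma_F(s)\|^2 .$$
No smoothness, slope or curvature condition is imposed, and the constant does not depend on the dimension. It follows that $\gamma_F(1/4)$ has the two properties of the Tikhonov point stated above (Theorem 3.5).

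The consequences are as follows. In each of them the losses satisfy the Hölder condition of order $p\in(0,1]$.

- If the partial sums of the losses are quasiconvex, then a randomized method that observes each loss in full has expected regret $O(T^{1-p/2})$ in every dimension (Theorem 4.1). The individual losses need not be quasiconvex.
- If the sample average is quasiconvex, then $T$ samples give a point with expected error $O(T^{-p/2})$ (Theorem 5.1). For Lipschitz losses of this kind, the sample complexity is thus $O(\epsilon^{-2})$, compared with $\tilde O(\epsilon^{-4})$ in [7].
- If the corresponding sums are quasiconvex in $x$ and quasiconcave in $y$, then the same rate holds for a primal-dual method and for the saddle value of a sampled problem (Theorems 4.3 and 5.3).
- If the data of (1.3) are sampled and bounded, and their nonnegative combinations are quasiconvex, then the penalized error is $O(T^{-p/2}+\sqrt{\log T/T})$ (Theorem 5.4). The constant depends on the number of constraints, but not on the dimension.

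The first two rates match the lower bounds for linear losses. To our knowledge, they were not known under these hypotheses.

The action (1.4) is not convex in $\gamma$. It becomes convex when a path is described by the times and places at which it meets the sublevel sets of $F$. This reformulation uses two familiar devices: the homogenization of Charnes and Cooper [3], and the joint convexity of $\|w\|^2/r$, as exploited by Benamou and Brenier [1]. The reformulation compares two paths at equal *levels*. The main work is to deduce from it a comparison at equal *times*. The passages from stability to regret, generalization and games are standard [2, 5, 15, 16].

Section 2 contains definitions and elementary estimates. Section 3 proves quadratic growth and stability. Section 4 treats the online and primal-dual methods, and Section 5 treats sampled problems.

## 2. Notation and preliminary results

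We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Throughout, $X\subseteq\mathbb R^n$ is nonempty, compact and convex. After a translation, we assume that $\|x\|\le R$ on $X$, where $R>0$.

**Definition 2.1.** Let $h:X\to\mathbb R$, $p\in(0,1]$ and $L>0$.

(a) $h$ is *quasiconvex* if $\{x\in X:h(x)\le c\}$ is convex for every $c$. It is *quasiconcave* if $-h$ is quasiconvex.

(b) $h$ is *$(L,p)$-Hölder* if $|h(x)-h(z)|\le L\|x-z\|^p$ for all $x,z\in X$.

(c) A sequence $f_1,\dots,f_T$ is *cumulatively quasiconvex* if $f_1+\dots+f_t$ is quasiconvex for each $t\le T$.

**Example 2.2.** The following sequences are cumulatively quasiconvex.

(i) The ratios $f_t=a_t/b$, where each $a_t\ge0$ is convex and $b>0$ is concave.

(ii) The Lagrangians $f_t=\mathcal L(\cdot,\mu_t)$ with $\mu_t\ge0$, under the hypothesis of [8]. Indeed, their averages are again Lagrangians.

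(iii) The increments $f_t=F_t-F_{t-1}$, where $F_0=0$ and $F_1,\dots,F_T$ are any quasiconvex functions.

We use Sion's theorem [17] in the following form. If $X,Y$ are compact and convex, and $\mathcal F$ is continuous, quasiconvex in $x$ and quasiconcave in $y$, then $\min_x\max_y\mathcal F=\max_y\min_x\mathcal F$.

**Definition 2.3.** A *path* is a map $\gamma:(0,1]\to X$ such that the function
$$M_\gamma(s):=s\gamma(s),\qquad M_\gamma(0):=0,$$
is absolutely continuous on $[0,1]$ and has finite *energy* $E(\gamma):=\int_0^1\|M_\gamma'\|^2ds$. Put
$$G(s):=s^{3/4},\qquad \|\gamma-\tilde\gamma\|_*:=\sup_{0<s\le1}\sqrt s\,\|\gamma(s)-\tilde\gamma(s)\|.$$
For $\lambda>0$ and continuous $F:X\to\mathbb R$, define
$$A_F(\gamma):=\int_0^1F(\gamma)\,dG+\lambda E(\gamma),\qquad \Phi(F):=\inf_\gamma A_F(\gamma).$$

The measure $dG$ is a probability measure on $(0,1]$, and the constant path at $z$ has energy $\|z\|^2$. Hence
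$$\min_XF\le\Phi(F)\le\min_XF+\lambda R^2. \tag{2.1}$$

**Lemma 2.4.** (i) *The infimum $\Phi(F)$ is attained.*

(ii) *If $h$ is $(L,p)$-Hölder, then any two paths satisfy*
$$\Big|\int_0^1h(\gamma)\,dG-\int_0^1h(\tilde\gamma)\,dG\Big|\le L\big(3\|\gamma-\tilde\gamma\|_*\big)^p .$$

(iii) *For $s>0$ and $r\ge0$,*
$$G(s)+G'(s)(r-s)-G(r)\ge\frac{G'(s)(r-s)^2}{8\max\{r,s\}}.$$

*Proof.* (i) Along a minimizing sequence, the functions $M_\gamma$ are bounded in the Sobolev space $H^1(0,1)$. A subsequence converges weakly and uniformly, and its limit defines a path. The first term of $A_F$ converges by dominated convergence, and the energy is weakly lower semicontinuous.

(ii) Use Jensen's inequality and $\int_0^1s^{-1/2}dG=3$.

(iii) By homogeneity we may take $s=1$. Both sides and their first derivatives vanish at $r=1$. The second derivative of the left side is $\frac3{16}r^{-5/4}$. That of the right side is $\frac3{16}$ for $r<1$ and $\frac3{16}r^{-3}$ for $r>1$, which is smaller in both cases. □

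Parts (ii) and (iii) explain the choice of $G$. Its exponent must be greater than $1/2$ for the first estimate and less than $1$ for the second.

## 3. Path regularization for quasiconvex problems

In this section $F$ is continuous and quasiconvex on $X$, and $\lambda>0$. We first approximate the action by a finite-dimensional convex program. For $(r,w)\in\mathbb R\times\mathbb R^n$, let
$$Q(r,w):=\|w\|^2/r\ \text{ if } r>0,\qquad Q(0,0):=0,\qquad Q(r,w):=+\infty\ \text{ otherwise.}$$
This is the support function of the convex set $\{(-\beta,2v):\beta\ge\|v\|^2\}$, so it is closed and convex.

**Algorithm 3.1.** Select $\delta>0$ and equally spaced levels $c_j=c_0-j\delta$, $0\le j\le N$, with $N\ge 1$ and
$$c_0\ge\max_XF,\qquad \min_XF\le c_N\le\min_XF+\delta.$$
Put
$$K_j:=\{x\in X:F(x)\le c_j\},\qquad C_j:=\{(s,sx):s\ge0,\ x\in K_j\}.$$
With $s_0=1$ and $(s_{N+1},m_{N+1})=(0,0)$ fixed, solve
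$$\begin{aligned}J^*:=\min\quad& c_0-\delta\sum_{j=1}^NG(s_j)+\lambda\sum_{j=0}^NQ(s_j-s_{j+1},\,m_j-m_{j+1})\\ \text{s.t.}\quad&(s_j,m_j)\in C_j,\qquad 0\le j\le N.\end{aligned} \tag{3.1}$$
Let $M^\delta$ be the piecewise affine function with $M^\delta(s_j)=m_j$, and return $\gamma^\delta(s):=M^\delta(s)/s$.

The sets $X=K_0\supseteq\dots\supseteq K_N$ are nonempty, compact and convex. Thus the $C_j$ are nested closed convex cones, and (3.1) is a convex program. Its objective is finite only if $1=s_0\ge\dots\ge s_N\ge0$, so a solution exists.

For $0<s\le s_j$ we have $(s,M^\delta(s))\in C_j$, that is, $\gamma^\delta(s)\in K_j$. Also, for every $x\in X$,
$$F(x)\le c_0-\delta\,\#\{j\ge1:x\in K_j\}\le F(x)+\delta. \tag{3.2}$$
Integrating the first inequality along $\gamma^\delta$ gives
$$\Phi(F)\le A_F(\gamma^\delta)\le J^*. \tag{3.3}$$

We identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}\subset\mathbb R^{n+1}$. The extra coordinate will absorb the multipliers that arise when two of the times $s_j$ coincide.

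**Lemma 3.1.** *At a solution of (3.1), we have $s_j>0$ for $0\le j\le N$. Put $x_j:=m_j/s_j$ and $u_{-1}:=0$. There exist $u_0,\dots,u_N\in\mathbb R^{n+1}$ such that, with*
$$a_j:=u_{j-1}-u_j,\qquad d_j:=\|u_{j-1}-x_j\|^2-\|u_j-x_j\|^2,$$
*the following hold:*
$$m_j-m_{j+1}=(s_j-s_{j+1})u_j\qquad(0\le j\le N), \tag{3.4}$$
$$\langle a_j,x_j-z\rangle\ge0\quad\text{for all }z\in K_j\qquad(0\le j\le N), \tag{3.5}$$
$$\lambda d_j=\delta G'(s_j)\qquad(1\le j\le N). \tag{3.6}$$

*Proof.* Take any strictly decreasing positive times and any relative interior points of the sets $K_j$. This gives a relative interior point of the constraint set at which all arguments of $G$ and $Q$ are interior to their domains. Hence the sum and chain rules for subdifferentials apply [14, Theorems 23.8 and 23.9]. In particular, each term of the objective has a subgradient at the solution. Since $-G$ has none at $0$, all $s_j$ are positive.

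A subgradient of $Q$ at $(r,w)$ has the form $(-\beta,2v)$ with $\beta\ge\|v\|^2$. If $r>0$, then $v=w/r$ and $\beta=\|v\|^2$. Otherwise $(r,w)=(0,0)$. In both cases the vector $u:=(v,\sqrt{\beta-\|v\|^2})$ satisfies $w=ru$ and $\beta=\|u\|^2$. Let $u_j$ be the vector obtained in this way from the $j$th $Q$-term in the optimality condition. This gives (3.4).

The normal cone of $C_j$ at $(s_j,m_j)$ consists of the pairs $(-\langle\nu,x_j\rangle,\nu)$ with $\nu$ normal to $K_j$ at $x_j$. Stationarity in $m_j$ says that $\nu$ is the projection of $2\lambda a_j$ onto $\mathbb R^n$, which gives (3.5). For $j\ge1$, stationarity in $s_j$ reads
$$-\delta G'(s_j)+\lambda\big(\|u_{j-1}\|^2-\|u_j\|^2\big)-2\lambda\langle a_j,x_j\rangle=0.$$
This is (3.6). □

Now fix an arbitrary path $\gamma$ and write $M=M_\gamma$. We do not assume that $F$ is monotone along it. Let $r_j$ be the largest $s\in(0,1]$ with $\gamma(s)\in K_j$, and put $z_j:=\gamma(r_j)$. If there is no such $s$, let $r_j:=0$ and take any $z_j\in K_j$. Set $r_{N+1}:=0$. Then
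$$1=r_0\ge r_1\ge\dots\ge r_{N+1}=0,\qquad M(r_j)=r_jz_j\quad(0\le j\le N).$$
Define the step function $\bar u(s):=u_j$ for $r_{j+1}<s<r_j$, and put
$$\Delta_j:=r_j-s_j,\qquad h_j:=\max\{r_j,s_j\},\qquad \sigma_j:=2\langle a_j,x_j-z_j\rangle,$$
$$I:=\int_0^1\|M'-\bar u\|^2ds,\qquad e_j:=r_j\sigma_j+\frac{d_j\Delta_j^2}{8h_j}\quad(1\le j\le N).$$
By (3.5) and (3.6), all $\sigma_j$ and $e_j$ are nonnegative. The sequence $\{h_j\}$ is nonincreasing.

The next lemma is the basic inequality. It compares $\gamma$ and $\gamma^\delta$ at equal levels.

**Lemma 3.2.** *We have*
$$\lambda\Big(I+\sum_{j=1}^Ne_j\Big)\le A_F(\gamma)+\delta-J^*.$$

*Proof.* Expanding the square and summing by parts, we obtain
$$\begin{aligned}E(\gamma)&=I+\sum_{j=0}^N\Big(2\langle u_j,M(r_j)-M(r_{j+1})\rangle-(r_j-r_{j+1})\|u_j\|^2\Big)\\&=I+\sum_{j=0}^Nr_j\big(\|u_{j-1}-z_j\|^2-\|u_j-z_j\|^2\big)\\&=I+\sum_{j=0}^Nr_j(d_j+\sigma_j).\end{aligned}$$
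The same calculation, together with (3.4), gives
$$J^*=c_0-\delta\sum_{j=1}^NG(s_j)+\lambda\sum_{j=0}^Ns_jd_j.$$
If $\gamma(s)\in K_j$, then $s\le r_j$. Hence (3.2) yields
$$\int_0^1F(\gamma)\,dG+\delta\ge c_0-\delta\sum_{j=1}^NG(r_j).$$
Combining these three relations with $r_0=s_0$ and (3.6), we find
$$A_F(\gamma)+\delta-J^*\ge\lambda I+\lambda\sum_{j=0}^Nr_j\sigma_j+\delta\sum_{j=1}^N\big(G(s_j)+G'(s_j)\Delta_j-G(r_j)\big).$$
By Lemma 2.4(iii) and (3.6), the $j$th term of the last sum, multiplied by $\delta$, is at least $\lambda d_j\Delta_j^2/(8h_j)$. Dropping $\lambda r_0\sigma_0\ge0$ completes the proof. □

The following lemma turns this into a comparison at equal times.

**Lemma 3.3.** *Let $\epsilon^2:=I+\sum_{j=1}^Ne_j$ with $\epsilon\ge0$. Then $\|\gamma-\gamma^\delta\|_*\le11\epsilon$.*

*Proof.* Put
$$W(s):=\int_0^s(M'-\bar u),\qquad S_j:=\sum_{k=j}^N\Delta_ka_k\quad(1\le j\le N),\qquad S_{N+1}:=0.$$
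By the Cauchy–Schwarz inequality,
$$\|W(s)\|\le\int_0^s\|M'-\bar u\|\le\sqrt{sI}. \tag{3.7}$$

*Step 1. We show that $\|S_j\|\le\epsilon\sqrt{12h_j}$ for $1\le j\le N$.*

The definition of $W$ and (3.4) give, with $\Delta_{N+1}=0$,
$$r_jz_j-s_jx_j=W(r_j)+\sum_{k=j}^N(\Delta_k-\Delta_{k+1})u_k=W(r_j)+\Delta_ju_j-S_{j+1}.$$
Rearranging, and using $S_j=S_{j+1}+\Delta_ja_j$, we get
$$\begin{aligned}S_{j+1}-W(r_j)&=\Delta_j(u_j-x_j)+r_j(x_j-z_j),\\ S_j-W(r_j)&=\Delta_j(u_{j-1}-x_j)+r_j(x_j-z_j).\end{aligned}$$
Therefore
$$\|S_j-W(r_j)\|^2-\|S_{j+1}-W(r_j)\|^2=\Delta_j^2d_j+\Delta_jr_j\sigma_j\le8h_je_j.$$
Let $D_j:=\|S_j-W(r_j)\|$ and $w_j:=\int_{r_{j+1}}^{r_j}\|M'-\bar u\|$. Then $D_{N+1}=0$ and
$$D_j^2\le(D_{j+1}+w_j)^2+8h_je_j.$$
For $\alpha,\beta,c\ge0$ we have $\sqrt{(\alpha+\beta)^2+c}\le\alpha+\sqrt{\beta^2+c}$. Backward induction thus gives
$$D_j\le\sum_{k\ge j}w_k+\Big(8\sum_{k\ge j}h_ke_k\Big)^{1/2}\le\sqrt{h_jI}+\Big(8h_j\sum_{k=1}^Ne_k\Big)^{1/2}.$$
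Adding $\|W(r_j)\|\le\sqrt{h_jI}$ and applying the Cauchy–Schwarz inequality, we obtain $\|S_j\|\le\sqrt{(4+8)h_j}\,\epsilon$.

*Step 2. We express $M-M^\delta$ through an average of the vectors $S_j$.*

Almost everywhere on $(0,1)$,
$$\bar u(s)=-\sum_{k=0}^Na_k\mathbf 1[s<r_k],\qquad (M^\delta)'(s)=-\sum_{k=0}^Na_k\mathbf 1[s<s_k].$$
Fix $s\in(0,1]$. Since $r_0=s_0$, integration gives
$$M(s)-M^\delta(s)=W(s)-\sum_{k=1}^N\big(\min\{s,r_k\}-\min\{s,s_k\}\big)a_k. \tag{3.8}$$
Observe that
$$\min\{s,r_k\}-\min\{s,s_k\}=\Delta_k\int_0^1\mathbf 1\big[(1-\theta)s_k+\theta r_k<s\big]\,d\theta.$$
For each $\theta\in(0,1)$, the sequence $(1-\theta)s_k+\theta r_k$ is nonincreasing in $k$. So the indices $k\ge 1$ at which the indicator equals $1$ form a final segment $\{j(\theta),\dots,N\}$, where $j(\theta)=N+1$ if the segment is empty. Hence the sum in (3.8) equals
$$\int_0^1S_{j(\theta)}\,d\theta.$$
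If $j(\theta)\le N$, then $\min\{\theta,1-\theta\}\,h_{j(\theta)}<s$. Step 1 and (3.7) now give
$$\|M(s)-M^\delta(s)\|\le\epsilon\sqrt s\,\Big(1+\sqrt{12}\int_0^1\frac{d\theta}{\sqrt{\min\{\theta,1-\theta\}}}\Big)=(1+4\sqrt6)\,\epsilon\sqrt s.$$
Since $1+4\sqrt6<11$, division by $\sqrt s$ completes the proof. □

We can now prove the main result.

**Theorem 3.4.** *Let $F$ be continuous and quasiconvex on $X$, and let $\lambda>0$. Then $A_F$ has a unique minimizer $\gamma_F$, and every path $\gamma$ satisfies*
$$A_F(\gamma)\ge\Phi(F)+\frac\lambda{121}\|\gamma-\gamma_F\|_*^2. \tag{3.9}$$
*Moreover, the output of Algorithm 3.1 satisfies*
$$A_F(\gamma^\delta)\le J^*\le\Phi(F)+\delta,\qquad\|\gamma^\delta-\gamma_F\|_*\le11\sqrt{\delta/\lambda}. \tag{3.10}$$

*Proof.* Let $\gamma_F$ be any minimizer; one exists by Lemma 2.4(i). Lemma 3.2 with $\gamma=\gamma_F$ gives $J^*\le\Phi(F)+\delta$. By Lemmas 3.2 and 3.3 and by (3.3), every path satisfies
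$$\|\gamma-\gamma^\delta\|_*\le11\Big(\frac{A_F(\gamma)-\Phi(F)+\delta}{\lambda}\Big)^{1/2}.$$
Taking $\gamma=\gamma_F$ proves (3.10). For general $\gamma$, use the triangle inequality through $\gamma^\delta$ and let $\delta\to0$. This gives (3.9), which implies uniqueness. □

Define the *regularized point* of $F$ by
$$x_\lambda(F):=\gamma_F(1/4).$$

**Theorem 3.5.** *Let $F$ and $\tilde F$ be continuous and quasiconvex on $X$.*

(i) *$F(x_\lambda(F))\le\min_XF+2\lambda R^2$.*

(ii) *If $F-\tilde F$ is $(L,p)$-Hölder, then*
$$\|x_\lambda(F)-x_\lambda(\tilde F)\|\le\Big(\frac{545L}{\lambda}\Big)^{1/(2-p)}.$$

(iii) *As $\lambda\to0$, the point $x_\lambda(F)$ converges to the minimizer $\bar x$ of $F$ of least norm.*

*Proof.* (i) The choice $(s_j,m_j)=(1,\bar x)$ for $0\le j\le N$ is feasible in (3.1). Comparing objective values gives
$$\delta\sum_{j=1}^N\big(1-G(s_j)\big)\le\lambda R^2$$
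at the solution. Let $k$ be the number of indices $j\le N$ with $s_j<1/4$. Since $G(1/4)<1/2$, we have $k\delta\le2\lambda R^2$. Also $\gamma^\delta(1/4)\in K_{N-k}$, so
$$F(\gamma^\delta(1/4))\le c_N+k\delta\le\min_XF+\delta+2\lambda R^2.$$
Let $\delta\to0$ and use (3.10).

(ii) Put $\rho:=\|\gamma_F-\gamma_{\tilde F}\|_*$ and $h:=F-\tilde F$. Add the inequalities (3.9) for $F$ and for $\tilde F$, each evaluated at the minimizer of the other. The energies cancel, and Lemma 2.4(ii) gives
$$\frac{2\lambda}{121}\rho^2\le\int_0^1\big(h(\gamma_{\tilde F})-h(\gamma_F)\big)\,dG\le L(3\rho)^p. \tag{3.11}$$
Hence $(3\rho)^{2-p}\le545L/\lambda$. Finally, $\|x_\lambda(F)-x_\lambda(\tilde F)\|\le2\rho$.

(iii) Comparison with the constant path at $\bar x$ shows that
$$E(\gamma_F)\le\|\bar x\|^2,\qquad \int_0^1F(\gamma_F)\,dG\le\min_XF+\lambda R^2.$$
As in Lemma 2.4(i), every sequence $\lambda_k\to0$ has a subsequence along which the minimizers converge pointwise to a path $\gamma$. This path takes its values in $\arg\min F$ and has energy at most $\|\bar x\|^2$. Thus
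$$\|\bar x\|^2\le\|\gamma(1)\|^2=\|M_\gamma(1)\|^2\le E(\gamma)\le\|\bar x\|^2.$$
Equality forces $\gamma(1)=\bar x$ and forces $M_\gamma'$ to be constant. So $\gamma\equiv\bar x$. □

The first inequality in (3.11) does not use the Hölder condition. It shows that $\gamma_F$ depends continuously on $F$ in the uniform norm. This ensures the measurability of the regularized points and paths used below.

**Remark 3.6.** Program (3.1) can be treated by cutting planes generated from quasi-subgradients. Let $x\in X\setminus K_j$, and let $g\neq0$ be a quasi-subgradient of $F$ at $x$, that is, $\langle g,z-x\rangle\le0$ whenever $F(z)<F(x)$. Then the inequality $\langle g,m-sx\rangle\le0$ is valid on $C_j$, and it is tight on the ray through $(1,x)$. An exact solution is not needed. By the argument for (3.3), a feasible point with value at most $J^*+\delta$ gives a path with action at most $\Phi(F)+2\delta$.

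## 4. Online and primal-dual methods

In round $t$, a player selects $x_t\in X$ and then observes the function $f_t$. Put $F_0:=0$ and $F_t:=f_1+\dots+f_t$. The following method plays a random point of the path of least action.

**Algorithm 4.1.** Select $\lambda>0$. In round $t$, compute $\gamma_t:=\gamma_{F_{t-1}}$, draw an independent $\tau_t\in(0,1]$ with distribution function $G$, and play $x_t:=\gamma_t(\tau_t)$.

**Theorem 4.1.** *Let $f_1,\dots,f_T$ be $(L,p)$-Hölder and cumulatively quasiconvex on $X$. Put*
$$\eta:=\frac{33R}{\sqrt T},\qquad\lambda:=\frac{pLT\eta^p}{2R^2}.$$
*Then Algorithm 4.1 satisfies*
$$\sum_{t=1}^T\int_0^1f_t(\gamma_t)\,dG-\min_XF_T\le L(33R)^p\,T^{1-p/2}. \tag{4.1}$$
*If each $f_t$ is chosen independently of $\tau_t$ given the past, then the expectation of the regret (1.2) obeys the same bound. If $\gamma_t$ is replaced by any path whose action is at most $\Phi(F_{t-1})+\lambda R^2/T$, then the bound is at most doubled.*

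*Proof.* Let $\gamma$ be any path and put $\rho:=\|\gamma-\gamma_t\|_*$. Theorem 3.4, applied to $F_{t-1}$, and Lemma 2.4(ii) give
$$A_{F_t}(\gamma)=A_{F_{t-1}}(\gamma)+\int_0^1f_t(\gamma)\,dG\ge\Phi(F_{t-1})+\int_0^1f_t(\gamma_t)\,dG+\frac{\lambda\rho^2}{121}-L(3\rho)^p.$$
By the concavity of $r\mapsto r^{p/2}$ and the choice of $\lambda$,
$$L(3\rho)^p\le\Big(1-\frac p2\Big)L\eta^p+\frac p2L\eta^{p-2}\cdot9\rho^2=\Big(1-\frac p2\Big)L\eta^p+\frac{\lambda\rho^2}{121}.$$
Taking the infimum over $\gamma$, we obtain
$$\int_0^1f_t(\gamma_t)\,dG\le\Phi(F_t)-\Phi(F_{t-1})+\Big(1-\frac p2\Big)L\eta^p.$$
Sum over $t$ and use (2.1). The left side of (4.1) is then at most
$$\lambda R^2+\Big(1-\frac p2\Big)TL\eta^p=TL\eta^p,$$
as claimed.

Given the past and $f_t$, the expectation of $f_t(x_t)$ is $\int f_t(\gamma_t)\,dG$. This proves the second assertion. For the third, (3.9) places the inexact path within $\eta/3$ of $\gamma_t$ in $\|\cdot\|_*$. By Lemma 2.4(ii), this costs at most $L\eta^p$ per round. □

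The usual random sign argument shows that the order is optimal.

**Proposition 4.2.** *For every $T$, there are a set $X\subset\mathbb R^T$ of radius $R$ and a random sequence of linear $(L,p)$-Hölder losses on $X$ for which every method has expected regret $\frac12L(2R)^pT^{1-p/2}$.*

*Proof.* Let $r:=R/\sqrt T$ and $X:=[-r,r]^T$. Let $f_t(x):=L(2r)^{p-1}\zeta_tx^{(t)}$, where $x^{(t)}$ is the $t$th coordinate and the $\zeta_t$ are independent uniform signs. These functions are $(L,p)$-Hölder on $X$. Every method has expected total loss $0$, while $\min_XF_T=-TL(2r)^{p-1}r$. □

Thus the worst-case regret for cumulatively quasiconvex losses equals that for linear losses up to an absolute factor, for all $p\in(0,1]$.

We return to (1.1) and allow the payoff to vary with time. Let $Y$ also be nonempty, compact and convex, with $\|y\|\le R$ on $Y$.

**Algorithm 4.2.** Given payoffs $\mathcal F_1,\dots,\mathcal F_T$, run two copies of Algorithm 4.1 with independent draws and with $\lambda$ as in Theorem 4.1. The first selects $x_t\in X$ and receives $\mathcal F_t(\cdot,y_t)$. The second selects $y_t\in Y$ and receives $-\mathcal F_t(x_t,\cdot)$.

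**Theorem 4.3.** *Let each $\mathcal F_t$ be $(L,p)$-Hölder in each variable. Suppose that, for all choices of $x_t\in X$ and $y_t\in Y$, the sequences $\{\mathcal F_t(\cdot,y_t)\}$ and $\{-\mathcal F_t(x_t,\cdot)\}$ are cumulatively quasiconvex. Put $\epsilon_T:=L(33R)^pT^{-p/2}$. Then Algorithm 4.2 satisfies*
$$\mathbf E\Big[\max_{y\in Y}\frac1T\sum_{t=1}^T\mathcal F_t(x_t,y)-\min_{x\in X}\frac1T\sum_{t=1}^T\mathcal F_t(x,y_t)\Big]\le2\epsilon_T. \tag{4.2}$$
*If $\mathcal F_t\equiv\mathcal F$ and $v^*$ is the saddle value, then also*
$$\Big|\mathbf E\,\frac1T\sum_{t=1}^T\mathcal F(x_t,y_t)-v^*\Big|\le\epsilon_T .$$

*Proof.* Given the past, the loss received by either player is independent of that player's current draw. So Theorem 4.1 applies to both players, and adding the two bounds gives (4.2).

If $\mathcal F_t\equiv\mathcal F$, then Sion's theorem provides a saddle point $(x^*,y^*)$. Compare the two players with $x^*$ and $y^*$, respectively, and use $\mathcal F(x^*,y_t)\le v^*\le\mathcal F(x_t,y^*)$. □

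For a fixed payoff, (4.2) bounds the duality gap of the empirical distributions of the iterates. By Example 2.2(ii), the theorem covers the Hölder Lagrangians of [8] when $X$ and the set of multipliers are compact.

## 5. Stochastic methods

Let $\xi_1,\xi_2,\dots$ be independent copies of a random variable $\xi$. Functions of $\xi$ are assumed to be measurable and integrable. For a function $f(x,\xi)$, write
$$\bar f(x):=\mathbf Ef(x,\xi),\qquad\hat f(x):=\frac1T\sum_{t=1}^Tf(x,\xi_t).$$

**Algorithm 5.1.** Put $\eta:=47R/\sqrt T$ and $\lambda:=1090L\eta^{p-2}$. Return $\hat x:=x_\lambda(T\hat f)$.

The output is a deterministic function of the sample.

**Theorem 5.1.** *Suppose that $f(\cdot,\xi)$ is $(L,p)$-Hölder on $X$ for every $\xi$, and that $\hat f$ is quasiconvex with probability $1$. Then*
$$\mathbf E\bar f(\hat x)\le\mathbf E\min_X\hat f+2L(47R)^pT^{-p/2}\le\min_X\bar f+2L(47R)^pT^{-p/2}. \tag{5.1}$$

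*Proof.* Let $\hat x^t$ be the output after $\xi_t$ is replaced by an independent copy. This replacement changes $T\hat f$ by a $(2L,p)$-Hölder function. By Theorem 3.5(ii), $\|\hat x-\hat x^t\|\le\eta$ with probability $1$. The point $\hat x^t$ is independent of $\xi_t$ and has the same law as $\hat x$. Hence
$$\mathbf E\big[\bar f(\hat x)-\hat f(\hat x)\big]=\frac1T\sum_{t=1}^T\mathbf E\big[f(\hat x^t,\xi_t)-f(\hat x,\xi_t)\big]\le L\eta^p.$$
Theorem 3.5(i) gives
$$\hat f(\hat x)-\min_X\hat f\le\frac{2\lambda R^2}T=\frac{2180}{2209}L\eta^p.$$
This proves the first inequality. The second holds because $\mathbf E\min_X\hat f\le\min_X\bar f$. □

**Proposition 5.2.** *For every $T$, there is a set $X\subset\mathbb R^{2T}$ of radius $R$ with the following property. Every method that uses $T$ samples has expected error at least $\frac14LR^pT^{-p/2}$ for some distribution of linear $(L,p)$-Hölder losses on $X$.*

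*Proof.* Let $r:=R/\sqrt{2T}$ and $X:=[-r,r]^{2T}$. Draw independent uniform signs $\zeta_1,\dots,\zeta_{2T}$. Given these, let $\xi$ be uniform on $\{1,\dots,2T\}$ and put $f(x,\xi):=-L(2r)^{p-1}\zeta_\xi x^{(\xi)}$. Then
$$\bar f(x)-\min_X\bar f=\frac{L(2r)^{p-1}}{2T}\sum_{i=1}^{2T}\big(r-\zeta_ix^{(i)}\big).$$
Every summand is nonnegative. At least $T$ signs are unobserved, and each of them contributes $r$ in expectation. So the expected error is at least $\frac14L(2r)^p\ge\frac14LR^pT^{-p/2}$. □

For saddle values, the regularization is needed only in the proof.

**Theorem 5.3.** *Let $X,Y$ be as in Section 4, and let $\mathcal F(\cdot,\cdot,\xi)$ be $(L,p)$-Hölder in each variable. Suppose that $\hat{\mathcal F}$ is quasiconvex-quasiconcave with probability $1$. Suppose also that $\bar{\mathcal F}$ has a saddle point $(x^*,y^*)$ with value $v^*$, and that $\mathcal F(x^*,y^*,\xi)$ has variance $\sigma^2<\infty$. Then*
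$$\mathbf E\Big|\min_{x\in X}\max_{y\in Y}\hat{\mathcal F}(x,y)-v^*\Big|\le\frac\sigma{\sqrt T}+4L(47R)^pT^{-p/2}.$$

*Proof.* Put
$$Z:=\hat{\mathcal F}(x^*,y^*),\qquad U:=\max_y\hat{\mathcal F}(x^*,y)-Z,\qquad V:=Z-\min_x\hat{\mathcal F}(x,y^*).$$
Then $U,V\ge0$, and the sample saddle value lies in $[Z-V,Z+U]$. Apply the first inequality of (5.1) to $\mathcal F(\cdot,y^*,\xi)$, whose mean has minimum $v^*=\mathbf EZ$. This gives $\mathbf EV\le2L(47R)^pT^{-p/2}$. Applying it to $-\mathcal F(x^*,\cdot,\xi)$ gives the same bound for $\mathbf EU$. Finally, $\mathbf E|Z-v^*|\le\sigma/\sqrt T$. □

We finish with the sampled form of (1.3),
$$f^*:=\min\{\bar f(x):\bar g(x)\le0,\ x\in X\}, \tag{5.2}$$
where $g=(g_1,\dots,g_m)$. Fix $B>0$, and put $H:=(f,g)$ and $Y:=\{\mu\ge0:\|\mu\|\le B\}$. For $(a,b)\in\mathbb R\times\mathbb R^m$, define
$$\Psi(a,b):=\max_{\mu\in Y}\,(a+\langle\mu,b\rangle)=a+B\|b_+\|.$$

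**Algorithm 5.2.**

1. Run Algorithm 4.2 on $\mathcal F_t(x,\mu):=f(x,\xi_t)+\langle\mu,g(x,\xi_t)\rangle$, $t\le T$, using a Hölder modulus and a radius valid for both variables. Let $(x_t,\mu_t)$ be the iterates.
2. Let $\tilde H$ be the average of $H(\cdot,\xi_t)$ over $T<t\le2T$. By Carathéodory's theorem, write $\frac1T\sum_{t=1}^T\tilde H(x_t)$ as a convex combination of the values of $\tilde H$ at no more than $m+2$ of the points $x_t$. Let $Z$ be the convex hull of these points.
3. Return a minimizer $\hat x$ of $\Psi(\tilde H(\cdot))$ on $Z$.

The choices in steps 2 and 3 are made measurably.

**Theorem 5.4.** *Suppose that (5.2) is feasible and that the functions $f(\cdot,\xi)$ and $g_i(\cdot,\xi)$ are $(L,p)$-Hölder and bounded in absolute value by $B_0$. Suppose that every finite nonnegative combination of these functions, over any values of $\xi$, is quasiconvex on $X$. Then, for $T\ge2$, Algorithm 5.2 satisfies*
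$$\mathbf E\big[\bar f(\hat x)+B\|\bar g(\hat x)_+\|\big]\le f^*+C\Big(T^{-p/2}+\sqrt{\frac{\log T}T}\Big),$$
*where $C$ depends only on $L,p,R,B,B_0$ and $m$. In particular, $C$ does not depend on $n$.*

*Proof.* Below, $C$ denotes constants of the stated kind. The payoffs are affine in $\mu$, and the hypotheses of Theorem 4.3 hold conditionally on the samples.

Let $z$ solve (5.2). Since $\mu_t$ is independent of $\xi_t$, we have $\mathbf E\mathcal F_t(z,\mu_t)\le f^*$. Hence (4.2) gives
$$\mathbf E\,\Psi\Big(\frac1T\sum_{t=1}^TH(x_t,\xi_t)\Big)\le f^*+CT^{-p/2}.$$
The vectors $H(x_t,\xi_t)-\bar H(x_t)$ are bounded martingale differences, and $\Psi$ is Lipschitz. Therefore
$$\mathbf E\,\Psi\Big(\frac1T\sum_{t=1}^T\bar H(x_t)\Big)\le f^*+CT^{-p/2}. \tag{5.3}$$

Let $\mathcal U$ be the union of the convex hulls of all sets of at most $m+2$ of the points $x_t$. It is independent of the second sample. Rounding the convex weights to multiples of $1/\lceil T^{1/p}\rceil$ gives a $CT^{-1/p}$-net of $\mathcal U$ with at most $T^C$ points. Hoeffding's inequality, a union bound and the Hölder condition yield
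$$\mathbf E\sup_{x\in\mathcal U}\|\tilde H(x)-\bar H(x)\|\le C\sqrt{\log T/T}. \tag{5.4}$$

Write $\tilde H=(\tilde f,\tilde g)$. Sion's theorem on $Z\times Y$ and the choice of $Z$ give
$$\Psi(\tilde H(\hat x))=\max_{\mu\in Y}\min_{x\in Z}\big(\tilde f(x)+\langle\mu,\tilde g(x)\rangle\big)\le\Psi\Big(\frac1T\sum_{t=1}^T\tilde H(x_t)\Big).$$
Use (5.4) to replace $\tilde H$ by $\bar H$ on both sides, and then apply (5.3). □

**Remark 5.5.** Suppose that some $\mu^*\ge0$ with $\|\mu^*\|\le B-1$ satisfies $\bar f+\langle\mu^*,\bar g\rangle\ge f^*$ on $X$. Then
$$\bar f+B\|\bar g_+\|-f^*\ge\|\bar g_+\|.$$
In this case Theorem 5.4 bounds both the expected objective excess and the expected constraint violation.

## 6. Conclusion and future work

Every continuous quasiconvex function on a compact convex set admits a regularization with quadratic growth, provided that one regularizes over paths. This gives a stable approximate minimizer with constants independent of the dimension. For Hölder losses whose relevant sums are quasiconvex, it gives the same worst-case orders of regret and sample complexity as for linear losses.

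Three questions remain open. First, our methods solve a convex program at each step, and we do not know whether a bounded number of quasi-subgradients per round can give the same regret. Second, Algorithm 4.1 is randomized, and the best deterministic regret for cumulatively quasiconvex losses is unknown. Third, Theorem 5.3 concerns the saddle value, while the constant in Theorem 5.4 depends on the number of multipliers. It would be desirable to recover a pure approximate saddle point from samples at the optimal rate, independently of both dimensions.

## References

[1] J.-D. Benamou and Y. Brenier, *A computational fluid mechanics solution to the Monge-Kantorovich mass transfer problem*, Numer. Math. **84** (2000), 375–393.

[2] O. Bousquet and A. Elisseeff, *Stability and generalization*, J. Mach. Learn. Res. **2** (2002), 499–526.

[3] A. Charnes and W. W. Cooper, *Programming with linear fractional functionals*, Naval Res. Logist. Quart. **9** (1962), 181–186.

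[4] V. Feldman, *Generalization of ERM in stochastic convex optimization: The dimension strikes back*, in: Advances in Neural Information Processing Systems 29, 2016.

[5] Y. Freund and R. E. Schapire, *Adaptive game playing using multiplicative weights*, Games Econom. Behav. **29** (1999), 79–103.

[6] X. Gao, X. Li and S. Zhang, *Online learning with non-convex losses and non-stationary regret*, in: Proceedings of AISTATS, 2018.

[7] E. Hazan, K. Y. Levy and S. Shalev-Shwartz, *Beyond convexity: Stochastic quasi-convex optimization*, in: Advances in Neural Information Processing Systems 28, 2015; arXiv:1507.02030.

[8] Y. H. Hu, X. Q. Yang and C. K. W. Yu, *Subgradient methods for saddle point problems of quasiconvex optimization*, Pure Appl. Funct. Anal. **2** (2017), 83–97.

[9] Y. H. Hu, C. K. W. Yu and X. Q. Yang, *Incremental subgradient methods for minimizing the sum of quasi-convex functions*, arXiv:1710.06073, 2017.

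[10] K. C. Kiwiel, *Convergence and efficiency of subgradient methods for quasiconvex minimization*, Math. Program. **90** (2001), 1–25.

[11] W. Krichene, M. Balandat, C. Tomlin and A. Bayen, *The Hedge algorithm on a continuum*, in: Proceedings of ICML, 2015.

[12] A. Nedić and A. Ozdaglar, *Subgradient methods for saddle-point problems*, J. Optim. Theory Appl. **142** (2009), 205–228.

[13] M. Pedramfar, R. Khanna, C. J. Quinn and V. Aggarwal, *Tilted convexity and an exact offline-online separation*, arXiv:2611.03472, 2026.

[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[15] S. Shalev-Shwartz, *Online learning and online convex optimization*, Found. Trends Mach. Learn. **4** (2012), 107–194.

[16] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, *Learnability, stability and uniform convergence*, J. Mach. Learn. Res. **11** (2010), 2635–2670.

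[17] M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.

[18] A. S. Suggala and P. Netrapalli, *Online non-convex learning: Following the perturbed leader is optimal*, in: Proceedings of ALT, 2020; arXiv:1903.08110.

[19] A. N. Tikhonov and V. Y. Arsenin, *Solutions of Ill-Posed Problems*, Winston, Washington, 1977.

[20] M. Zinkevich, *Online convex programming and generalized infinitesimal gradient ascent*, in: Proceedings of ICML, 2003.
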